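\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\cv}{cv}
\DeclareMathOperator{\Leb}{Leb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}

\title{A Short Proof of Near Optimality in\\ Approximate Moment Condition Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Armstrong and
Koles\'ar that confidence intervals (CIs) which account for worst-case bias are
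nearly optimal in locally misspecified generalized method of moments (GMM)
models. The proof rests on two observations. The length of such a CI is strictly
convex in the weights placed on the moments, so the optimal weights are unique
and can be estimated consistently. And the least favorable alternatives can be
made to hit prescribed values of the target parameter exactly, so the efficiency
bound follows from Fatou's lemma. The argument dispenses with one of the
original assumptions, and it extends the bound from intervals to arbitrary
confidence sets. We also determine the best constant in the universal lower
bound on efficiency.
\end{abstract}

\section{Introduction}

A researcher who doubts a set of moment conditions may still be willing to bound
the amount by which they fail. \citet[AK hereafter]{AK21} express such a bound by
requiring that the population moments at the true parameter satisfy
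\[
  g(\theta_0)=c/\sqrt n
\]
for some $c$ in a known set $\cC$. They widen the usual CI to allow for the
worst-case bias over $\cC$, and weight the moments to make the result as short
as possible. Their main result, Theorem~4.1, states that for convex and
centrosymmetric $\cC$ this CI is uniformly valid, and that no valid competitor is
much shorter, even under correct specification. At the 95\% level, the expected
length of a competitor is asymptotically at least 71.7\% of the length of their
CI. In this paper, we give a simpler proof of that theorem.

AK describe the optimal weights through a pair of least favorable parameters in
a Gaussian model, using the theory of \citet{Donoho94}, \citet{Low95} and
\citet{AK18}. The pair need not be unique, and consistency of the estimated
weights takes four lemmas on its stability (their Lemmas~E.3--E.6), along with an
assumption that a tuning parameter is continuous (their Assumption~C.7). We work
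with the weights themselves. Because the critical value is convex, the length of
the CI is strictly convex in the weights. Its minimizer is then unique, and
continuity follows by taking limit points.

For the lower bound, AK count the points of a grid that a competing interval
covers, convert this count to a length, and refine the grid. We instead add the
target parameter to the system of equations that defines the least favorable
alternatives. This bounds the probability of covering each fixed point on the
local scale, and Fatou's lemma integrates the bound. The shape of the confidence
set plays no role. In the setting of the theorem, this confirms the conjecture in
AK's Appendix~C.1 that the bound holds for sets other than intervals.

Our argument borrows from several sources. Writing expected length as an integral
of coverage probabilities is due to \citet{Pratt61} and \citet{Ghosh61}.
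\citet{CaiLow04} bound expected length by a modulus of continuity, and
\citet{AK18} obtain the exact Gaussian bound by combining Pratt's identity with
the Neyman--Pearson lemma. We follow that plan, as AK do. We also take from AK
the device of solving the moment conditions within a submodel, and the expansion
of the one-step estimator. Convexity of the critical value is used in the proof
of their Lemma~D.1, for a different purpose. Our limit point argument is the
usual one behind the maximum theorem \citep{Berge63}.

The dual formula for the modulus that links the two halves of the proof is
classical in optimal recovery \citep{MR77}, and underlies the results of
\citet{Donoho94} and \citet{Low95}. We prove the case we need in a few lines.
\citet{JN09}, \citet{PW19} and \citet{FP23} give other routes to parts of
Donoho's theory. Their results concern minimax estimation up to constant factors,
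and do not cover estimated weights or expected length at a single distribution.
We know of no earlier proof of AK's theorem other than their own.

Section~\ref{sec:ci} defines the CI and derives the convexity property.
Section~\ref{sec:eff} states the theorem and discusses it.
Appendix~\ref{app:proof} contains the assumptions and the proof.
Appendix~\ref{app:const}, which the proof does not use, finds the best universal
constant.

\section{Misspecification-robust CIs}\label{sec:ci}

The observations $w_1,\dots,w_n$ are i.i.d.\ with distribution $P\in\cP$. The
moment function $g(w_i,\theta)$ takes values in $\R^{d_g}$, with mean
$g_P(\theta)$, sample mean $\hat g(\theta)$ and variance $\Sigma_{\theta,P}$. Let
$\Gamma_{\theta,P}$ be the Jacobian of $g_P$ at $\theta$. The target is
$h(\theta)$, where $h\colon\R^{d_\theta}\to\R$ is continuously differentiable
with derivative $H_\theta$, a row vector. We write
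$\eta_{\theta,P}=(H_\theta,\Gamma_{\theta,P},\Sigma_{\theta,P})$, and call a
triple $\eta=(H,\Gamma,\Sigma)$ \emph{regular} if $H\ne0$, $\Gamma$ has full
column rank, and $\Sigma$ is positive definite.

Throughout, $\cC\subseteq\R^{d_g}$ is nonempty, convex and centrosymmetric
($\cC=-\cC$). Given parameter spaces $\Theta_n$, let
$\cS_n=\{(\theta,P)\in\Theta_n\times\cP\colon\sqrt n\,g_P(\theta)\in\cC\}$. A
confidence set $\cI_n\subseteq\R$ is \emph{asymptotically valid} if
\[
  \liminf_{n\to\infty}\inf_{(\theta,P)\in\cS_n}P(h(\theta)\in\cI_n)\ge1-\alpha.
\]
The indicator of $x\in\cI_n$ is understood to be jointly measurable in $x$ and
the data, as it is for an interval with measurable endpoints. We write $\Leb$ for
Lebesgue measure, and $Z$ for a standard normal variable, with cdf $\Phi$ and
density $\phi$. We take $0<\alpha\le1/2$ (see Section~\ref{sec:scope}), and put
\[
  z=\Phi^{-1}(1-\alpha),\qquad q=\Phi^{-1}(1-\alpha/2).
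\]

\subsection{CIs based on one-step estimators}

Given $\eta$, the admissible weights, or \emph{sensitivities}, form the affine
set $\cK=\{k\in\R^{d_g}\colon k'\Gamma=-H\}$. On the $1/\sqrt n$ scale, a
sensitivity $k$ leads to worst-case bias, standard deviation and half-length
\[
  b(k)=\sup_{c\in\cC}|k'c|,\qquad \sigma(k)=\sqrt{k'\Sigma k},\qquad
  \ell(k)=\sigma(k)\cv\bigl(b(k)/\sigma(k)\bigr),
\]
where $\cv(r)$ is the $1-\alpha$ quantile of $|Z+r|$. Let
$\chi(\eta)=\min_{k\in\cK}\ell(k)$.

AK's procedure (their Section~3) starts from estimates $\hat\theta$ and
$\hat\eta$, and computes $\cK$, $\sigma$ and $\ell$ at $\hat\eta$. For each bound
on $b$, it minimizes $\sigma$ over $\cK$ subject to that bound. From the
resulting frontier, it selects the point $\hat k$ with the smallest $\ell$. The
CI is
\begin{equation}\label{eq:ci}
  \hat h\pm\hat\chi,\qquad \hat h=h(\hat\theta)+\hat k'\hat g(\hat\theta),
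  \qquad \hat\chi=\ell(\hat k)/\sqrt n.
\end{equation}

\subsection{Convexity of CI length}

Implicit differentiation of $\Phi(\cv(r)-r)+\Phi(\cv(r)+r)=2-\alpha$ gives
\[
  \cv'(r)=\frac{\phi(\cv(r)-r)-\phi(\cv(r)+r)}{\phi(\cv(r)-r)+\phi(\cv(r)+r)}
  =\tanh\bigl(r\cv(r)\bigr).
\]
Thus $\cv$ is increasing on $[0,\infty)$, and by the same formula, $\cv'$ is
strictly increasing. So $\cv$ is strictly convex, and equals the maximum of its
tangent lines. If $A_r=\cv(r)-r\cv'(r)$ and $B_r=\cv'(r)$ are the intercept and
slope of the tangent at $r$, it follows that whenever $b(k)<\infty$,
\begin{equation}\label{eq:tangent}
  \ell(k)=\max_{r\ge0}\,\{A_r\sigma(k)+B_rb(k)\},
  \qquad 0<A_r\le A_0=q,\quad 0\le B_r<1.
\end{equation}
Here $A_r\le\cv(0)=q$ because tangents lie below the graph. Also
$A_r\ge\cv(r)-r>0$, because $P(|Z+r|\le r)<1/2\le1-\alpha$.

Lemma~\ref{lem:argmin} deduces from~\eqref{eq:tangent} that $\ell$ has a unique
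minimizer $k_*(\eta)$ over $\cK$, and that this minimizer is continuous in
$\eta$.

\section{Efficiency bounds and near optimality}\label{sec:eff}

\subsection{Modulus of continuity}

The efficiency bound is expressed in terms of the modulus
\begin{equation}\label{eq:modulus}
  \omega(\delta)=2\sup\bigl\{Hs\colon s\in\R^{d_\theta},\ c\in\cC,\
  (c-\Gamma s)'\Sigma^{-1}(c-\Gamma s)\le\delta^2/4\bigr\},
\end{equation}
which is differentiable for $\delta>0$ by Lemma~\ref{lem:dual}. AK's efficiency
constant is
\begin{equation}\label{eq:kappa}
  \kappa_*(\eta,\cC)=
  \frac{(1-\alpha)E[\omega(2(z-Z))\mid Z\le z]}
  {2\inf_{\delta>0}\cv\!\left(\frac{\omega(\delta)}{2\omega'(\delta)}
  -\frac\delta2\right)\omega'(\delta)}.
\end{equation}
The infimum is attained (Appendix~\ref{app:const}), although the proof of the
theorem does not need this.

\subsection{Asymptotic efficiency bound}

\begin{theorem}\label{thm:main}
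Let Assumptions~\ref{as:compact}--\ref{as:sub} hold, the last one at a correctly
specified pair $(\theta^*,P_0)$, and let $\eta^*=\eta_{\theta^*,P_0}$.
\begin{enumerate}
\item[(i)] The CI~\eqref{eq:ci} is asymptotically valid, and
  $\sqrt n\,\hat\chi=\chi(\eta_{\theta,P})+o_P(1)$ uniformly over $\cS_n$.
\item[(ii)] Every asymptotically valid confidence set $\cI_n$ satisfies
  \[
    \frac{\liminf_{T\to\infty}\liminf_{n\to\infty}
    E_{P_0}\min\{\sqrt n\Leb(\cI_n),T\}}{2\chi(\eta^*)}\ge\kappa_*(\eta^*,\cC).
  \]
  Whatever the values of $\eta^*$ and $\cC$,
  \begin{equation}\label{eq:universal}
    \kappa_*(\eta^*,\cC)\ge
    \frac{z(1-\alpha)-(z-q)\Phi(z-q)+\phi(z)-\phi(z-q)}{q}.
  \end{equation}
\end{enumerate}
\end{theorem}

Taking $\cI_n$ to be an interval gives Theorem~4.1 of AK. Beyond textbook
analysis and probability, the proof in Appendix~\ref{app:proof} uses one outside
result, the standard likelihood ratio expansion stated in~\eqref{eq:lan}.

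\subsection{Discussion}

\subsubsection{Assumptions}\label{sec:scope}

Assumptions~\ref{as:compact}--\ref{as:sub} regroup AK's Assumptions C.1--C.3, C.5
and C.6. Their Assumption~C.7 is not needed. We spell out two conventions that
their Theorem~4.1 leaves implicit.

First, $\Theta_n$ must eventually contain each $1/\sqrt n$-neighborhood of
$\theta^*$. AK require coverage over these neighborhoods in their Theorem~C.2,
and part~(ii) plainly fails if $\Theta_n=\{\theta^*\}$.

Second, the confidence level is at least 50\%. We use this only to get $A_r>0$,
and the proof of part~(ii) works for all $\alpha\in(0,1)$. Part~(i) is false for
$\alpha>1/2$. To see this, let $H=1$, $\Gamma=(-1,0)'$, $\Sigma=I$ and
$\cC=[-M,M]\times\{0\}$. Then $b=M$ on $\cK$, and the frontier is the single
point with $\sigma=1$. But $\ell(k)=M+z\sigma(k)+o(1)$ as $M\to\infty$, so when
$z<0$ and $M$ is large, a sensitivity with $\sigma=2$ gives a shorter CI.

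\subsubsection{The best universal constant}

AK describe the bound~\eqref{eq:universal} as sharp, on the basis of the function
$\omega(\delta)\propto\min\{\delta,2q\}$ (their Theorem~C.7). That function has a
kink, so by Lemma~\ref{lem:dual} it is not the modulus of a regular triple. The
bound cannot be approached either: \eqref{eq:tangent} yields a larger constant,
which is the best possible.

\begin{proposition}\label{prop:const}
The infimum of $\kappa_*(\eta,\cC)$ over all dimensions, regular $\eta$ and
compact $\cC$ equals
\[
  \inf_{r\ge0}\underline\kappa(r),\qquad
  \underline\kappa(r)=E\min\{(z-Z)_+/A_r,\;1/B_r\},
\]
where $1/0=\infty$. It is strictly larger than the right-hand side
of~\eqref{eq:universal}.
\end{proposition}

For $\alpha=0.05$, the values of $\underline\kappa$ at $r=0$, $0.5$, $1$ and
$1.5$ are about $0.850$, $0.838$, $0.773$ and $0.770$, and its limit as
$r\to\infty$ is about $0.770$. These numerical values, which are not part of the
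proposition, indicate a worst-case efficiency of 77.0\% in place of 71.7\%.

\appendix

\section{Asymptotic coverage and efficiency}\label{app:proof}

This appendix proves Theorem~\ref{thm:main}. After listing the assumptions, we
bound the length of any valid set (Sections~\ref{app:sub} and~\ref{app:length}),
prove part~(i) (Section~\ref{app:achieve}), and compare the two lengths
(Section~\ref{app:compare}).

\subsection{Setup}

\begin{assumption}\label{as:compact}
Either $\cC$ is compact, or $\cC=\widetilde{\cC}\times\R^{d_2}$ with
$\widetilde{\cC}$ compact. The triples $\eta_{\theta,P}$, for
$\theta\in\Theta_n$, $P\in\cP$ and $n\ge1$, lie in one compact set of regular
triples. In the second case, this is required after the last $d_2$ moments are
deleted.
\end{assumption}

\begin{assumption}\label{as:est}
The following hold uniformly over $(\theta,P)\in\cS_n$.
\begin{enumerate}
\item[(a)] $\hat\eta-\eta_{\theta,P}=o_P(1)$, while $\hat\theta-\theta$ and
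  $\hat g(\theta)-g_P(\theta)$ are $O_P(n^{-1/2})$.
\item[(b)] The remainders
  $\hat g(\hat\theta)-\hat g(\theta)-\Gamma_{\theta,P}(\hat\theta-\theta)$ and
  $h(\hat\theta)-h(\theta)-H_\theta(\hat\theta-\theta)$ are $o_P(n^{-1/2})$.
\item[(c)] For $k=k_*(\eta_{\theta,P})$, the cdf of
  $\sqrt n\,k'(\hat g(\theta)-g_P(\theta))/\sqrt{k'\Sigma_{\theta,P}k}$ converges
  to $\Phi$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:sub}
We have $g_{P_0}(\theta^*)=0$. For $t$ near $0\in\R^{d_g}$, the class $\cP$
contains distributions $P_t$ whose densities $\pi_t$ with respect to $P_0$ are
differentiable in quadratic mean at $t=0$, with score $g(w_i,\theta^*)$. The map
$(\theta,t)\mapsto g_{P_t}(\theta)$ is continuously differentiable near
$(\theta^*,0)$. Its Jacobian there is
$(\Gamma_{\theta^*,P_0},\Sigma_{\theta^*,P_0})$, and both blocks have full rank.
For each $C$, $\Theta_n$ contains
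$\{\theta\colon\|\theta-\theta^*\|\le C/\sqrt n\}$ for all large $n$.
\end{assumption}

The information matrix of this submodel is $\Sigma=\Sigma_{\theta^*,P_0}$. By
Theorem~7.2 of \citet{vdV98}, quadratic mean differentiability implies that if
$\sqrt n\,t_n\to t$, then under $P_0$,
\begin{equation}\label{eq:lan}
  L_n=\prod_{i=1}^n\pi_{t_n}(w_i)\overset{d}{\to}e^{\tau Z-\tau^2/2},
  \qquad \tau=\sqrt{t'\Sigma t}.
\end{equation}

Sections~\ref{app:sub} and~\ref{app:length} do not use compactness of $\cC$. In
Sections~\ref{app:achieve} and~\ref{app:compare}, we assume it without loss of
generality. Indeed, if $\cC=\widetilde{\cC}\times\R^{d_2}$, then $b(k)$ and
$\ell(k)$ are infinite unless the last $d_2$ entries of $k$ vanish. Deleting
those moments therefore changes neither $\chi$ nor the CI. It does not change
$\omega$ either, because
$\min_{u_2}u'\Sigma^{-1}u=u_1'\Sigma_{11}^{-1}u_1$ for $u=(u_1',u_2')'$.

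\subsection{Least favorable submodel}\label{app:sub}

In this section and the next, $(H,\Gamma,\Sigma)=\eta^*$, and $\cI_n$ is
asymptotically valid. Define
\[
  p(x)=\liminf_{n\to\infty}P_0\bigl(h(\theta^*)+x/\sqrt n\in\cI_n\bigr).
\]

\begin{lemma}\label{lem:point}
If $s\in\R^{d_\theta}$, $c\in\cC$ and
$\tau=\sqrt{(c-\Gamma s)'\Sigma^{-1}(c-\Gamma s)}$, then $p(Hs)\ge\Phi(z-\tau)$.
\end{lemma}

\begin{proof}
Let $R$ consist of $d_\theta-1$ rows that complete $H$ to a nonsingular matrix.
The map
\[
  \Psi(\theta,t)=
  \begin{pmatrix}h(\theta)-h(\theta^*)\\R(\theta-\theta^*)\\g_{P_t}(\theta)
  \end{pmatrix}
  \quad\text{has the nonsingular Jacobian}\quad
  \begin{pmatrix}H&0\\R&0\\\Gamma&\Sigma\end{pmatrix}
\]
at $(\theta^*,0)$, where it vanishes. By the inverse function theorem, for large
$n$ we can set $(\theta_n,t_n)=\Psi^{-1}((Hs,Rs,c)/\sqrt n)$, and
\[
  \sqrt n(\theta_n-\theta^*)\to s,\qquad \sqrt n\,t_n\to\Sigma^{-1}(c-\Gamma s).
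\]
By construction, $h(\theta_n)=h(\theta^*)+Hs/\sqrt n$ exactly, and
$(\theta_n,P_{t_n})\in\cS_n$ for large $n$. So the events
$D_n=\{h(\theta_n)\in\cI_n\}$ satisfy $\liminf P_0(D_n)=p(Hs)$ and
$\limsup P_{t_n}(D_n^c)\le\alpha$.

Let $\lambda=e^{\tau z-\tau^2/2}$. Since $x\mapsto\min\{1,\lambda x\}$ is bounded
and continuous on $[0,\infty)$, \eqref{eq:lan} gives
\[
  P_0(D_n)+\lambda P_{t_n}(D_n^c)\ge E_{P_0}\min\{1,\lambda L_n\}
  \to E\min\{1,\lambda e^{\tau Z-\tau^2/2}\}=\Phi(z-\tau)+\lambda\alpha.
\]
For the last equality, the minimum equals $1$ on $\{Z\ge\tau-z\}$, and the
complement contributes $\lambda P(Z+\tau<\tau-z)=\lambda\alpha$. The lemma
follows.
\end{proof}

\subsection{Expected length}\label{app:length}

The feasible pairs $(s,c)$ in~\eqref{eq:modulus} form a convex, centrosymmetric
set, so their values $Hs$ fill an interval of length $\omega(\delta)$ centered at
zero. Given $y<z$, take $\delta=2(z-y)$. Lemma~\ref{lem:point} then shows that
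$p\ge\Phi(y)$ on a centered interval of length $\omega(2(z-y))$.

Now $\min\{\sqrt n\Leb(\cI_n),T\}$ is at least the measure of the set of
$x\in[-T/2,T/2]$ with $h(\theta^*)+x/\sqrt n\in\cI_n$. By Tonelli's theorem,
Fatou's lemma, and the fact that $\Phi(Z)$ is uniform on $(0,1)$,
\begin{align*}
  \liminf_{n\to\infty}E_{P_0}\min\{\sqrt n\Leb(\cI_n),T\}
  &\ge\int_{-T/2}^{T/2}p(x)\,dx\\
  &=E\Leb\{x\colon|x|\le T/2,\ p(x)\ge\Phi(Z)\}\\
  &\ge E\bigl[\min\{\omega(2(z-Z)),T\}\,\mathbf 1\{Z<z\}\bigr].
\end{align*}
Monotone convergence as $T\to\infty$ yields
\begin{equation}\label{eq:lower}
  \liminf_{T\to\infty}\liminf_{n\to\infty}E_{P_0}\min\{\sqrt n\Leb(\cI_n),T\}
  \ge(1-\alpha)E[\omega(2(z-Z))\mid Z\le z].
\end{equation}

\subsection{Coverage and length of the optimal CI}\label{app:achieve}

\begin{lemma}\label{lem:argmin}
For regular $\eta$ and $\delta>0$, the functions $\ell$ and $2b+\delta\sigma$
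have unique minimizers over $\cK$, denoted $k_*$ and $k_\delta$. Both are
continuous in $(\eta,\delta)$.
\end{lemma}

\begin{proof}
Let $f$ be either function. As $H\ne0$, any two distinct points of $\cK$ are
linearly independent, so the Euclidean norm $\sigma$ is strictly convex on $\cK$.
The function $b$ is a finite seminorm. Hence $f$ is strictly convex on $\cK$; for
$\ell$, this uses that $A_r>0$ and that the maximum in~\eqref{eq:tangent} is
attained. Moreover, $f$ is jointly continuous in $(k,\eta,\delta)$ for $k\neq0$,
and $f\ge\min\{q,\delta\}\sigma$. So it has exactly one minimizer $k$.

Let $(\eta_j,\delta_j)\to(\eta,\delta)$, with objectives $f_j$ and minimizers
$k_j$. The point
\[
  \tilde k_j=k-\Gamma_j(\Gamma_j'\Gamma_j)^{-1}(\Gamma_j'k+H_j')
\]
is feasible under $\eta_j$ and tends to $k$, so
$f_j(k_j)\le f_j(\tilde k_j)\to f(k)$. Thus $k_j$ is bounded, and each of its
limit points minimizes $f$ over $\cK$. By uniqueness, $k_j\to k$.
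\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By~\eqref{eq:tangent}, any $k\in\cK$ with $b(k)\le b(k_*)$ and
$\sigma(k)\le\sigma(k_*)$ has $\ell(k)\le\ell(k_*)$, and so equals $k_*$. Hence
$k_*$ lies on the frontier, and $\hat k=k_*(\hat\eta)$ whenever $\hat\eta$ is
regular.

If either uniform claim failed, it would fail by a fixed margin along a
subsequence of pairs $(\theta_n,P_n)\in\cS_n$. By compactness, we may suppose
that $c_n=\sqrt n\,g_{P_n}(\theta_n)\to c\in\cC$, and that
$\eta_n=\eta_{\theta_n,P_n}$ tends to a regular $\eta$. Let $k=k_*(\eta)$. Under
$P_n$, we have $\hat\eta\to\eta$ in probability, so $\hat\eta$ is regular with
probability tending to one. By Lemma~\ref{lem:argmin}, $\hat k$ and
$k_*(\eta_n)$ both converge to $k$, and $\sqrt n\,\hat\chi$ and $\chi(\eta_n)$
both converge to $\ell(k)$, in probability. This proves the claim about length.

For coverage, write $\eta_n=(H_n,\Gamma_n,\Sigma_n)$. By Assumption~\ref{as:est},
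\begin{align*}
  \sqrt n(\hat h-h(\theta_n))
  &=(H_n+\hat k'\Gamma_n)\sqrt n(\hat\theta-\theta_n)
   +\hat k'\sqrt n\,\hat g(\theta_n)+o_{P_n}(1)\\
  &=k'c+k_*(\eta_n)'\sqrt n\bigl(\hat g(\theta_n)-g_{P_n}(\theta_n)\bigr)
   +o_{P_n}(1)\overset{d}{\to}\cN(k'c,\sigma(k)^2),
\end{align*}
where the second line uses $H+k'\Gamma=0$. The coverage probability therefore
tends to $P(|k'c+\sigma(k)Z|\le\ell(k))$. This is at least $1-\alpha$, because
$|k'c|\le b(k)$ and $\cv$ is increasing.
\end{proof}

\subsection{Comparing the bounds}\label{app:compare}

\begin{lemma}\label{lem:dual}
For regular $\eta$ and $\delta>0$,
\begin{equation}\label{eq:dual}
  \omega(\delta)=\min_{k\in\cK}\{2b(k)+\delta\sigma(k)\}
  \qquad\text{and}\qquad \omega'(\delta)=\sigma(k_\delta).
\end{equation}
\end{lemma}

\begin{proof}
The set $U=\cC+\{u\colon u'\Sigma^{-1}u\le\delta^2/4\}$ is compact, convex and
centrosymmetric, with zero in its interior, so it is the unit ball of a norm on
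$\R^{d_g}$. By~\eqref{eq:modulus}, the linear functional $\Gamma s\mapsto-Hs$ on
the range of $\Gamma$ has norm $\sup\{Hs\colon\Gamma s\in U\}=\omega(\delta)/2$.
Its linear extensions to $\R^{d_g}$ are the maps $u\mapsto k'u$ with $k\in\cK$,
which have norm $\sup_{u\in U}k'u=b(k)+\delta\sigma(k)/2$. Extension cannot lower
the norm, and by the Hahn--Banach theorem, some extension preserves it. This is
the first equality. It implies that for $\gamma>0$,
\[
  (\gamma-\delta)\sigma(k_\gamma)\le\omega(\gamma)-\omega(\delta)
  \le(\gamma-\delta)\sigma(k_\delta).
\]
The second equality follows, since $k_\gamma\to k_\delta$ as $\gamma\to\delta$ by
Lemma~\ref{lem:argmin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By~\eqref{eq:dual}, the argument of $\cv$ in~\eqref{eq:kappa} is
$b(k_\delta)/\sigma(k_\delta)$. The denominator of $\kappa_*$ is therefore
$2\inf_\delta\ell(k_\delta)\ge2\chi(\eta^*)$. Together with~\eqref{eq:lower},
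this proves the first inequality.

By~\eqref{eq:tangent}, $\ell\le b+q\sigma$, so the denominator is at most
$2\ell(k_{2q})\le\omega(2q)$. By~\eqref{eq:dual},
$\omega(\delta)\ge\min\{\delta/(2q),1\}\,\omega(2q)$. Hence
\begin{equation}\label{eq:akconst}
  \kappa_*\ge E\min\{(z-Z)_+/q,\,1\}=\frac1q\int_{z-q}^{z}\Phi(u)\,du
  =\frac1q\Bigl[u\Phi(u)+\phi(u)\Bigr]_{z-q}^{z},
\end{equation}
which is~\eqref{eq:universal}.
\end{proof}

\section{Calculation of the best constant}\label{app:const}

\begin{proof}[Proof of Proposition~\ref{prop:const}]
Let $b_*=b(k_*)$, $\sigma_*=\sigma(k_*)$ and $r=b_*/\sigma_*$. The function
$F(b,\sigma)=\sigma\cv(b/\sigma)$ is nondecreasing in both arguments, with
gradient $(B_r,A_r)$ at $(b_*,\sigma_*)$. For $k\in\cK$ and
$\epsilon\in(0,1)$, convexity of $b$ and $\sigma$ gives
\[
  F\bigl(b_*+\epsilon(b(k)-b_*),\ \sigma_*+\epsilon(\sigma(k)-\sigma_*)\bigr)
  \ge\ell\bigl(k_*+\epsilon(k-k_*)\bigr)\ge F(b_*,\sigma_*).
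\]
Differentiating the left-hand side at $\epsilon=0$, we obtain
\begin{equation}\label{eq:foc}
  A_r\sigma(k)+B_rb(k)\ge A_r\sigma_*+B_rb_*=\chi\qquad\text{for all }k\in\cK.
\end{equation}
If $r>0$, this says that $k_*=k_\delta$ for $\delta=2A_r/B_r$. If $r=0$, then
$k_*$ minimizes both $b$ and $\sigma$, so $k_*=k_\delta$ for every $\delta$. In
both cases, the infimum in~\eqref{eq:kappa} is attained, and the denominator
equals $2\chi$. By~\eqref{eq:dual} and~\eqref{eq:foc},
$\omega(2t)\ge2\chi\min\{t/A_r,1/B_r\}$ for $t>0$. Therefore
$\kappa_*\ge\underline\kappa(r)$.

Conversely, given $r>0$ and $\epsilon>0$, take
\[
  H=1,\qquad\Gamma=-(1,1)',\qquad
  \Sigma=\operatorname{diag}(A_r^{-2},\epsilon^2),\qquad
  \cC=\{0\}\times[-1/B_r,1/B_r].
\]
On $\cK$, \eqref{eq:tangent} gives $\ell(k)\ge|k_1|+|k_2|\ge1$, so $\chi\ge1$.
Inserting $k=(1,0)'$ and $k=(0,1)'$ in~\eqref{eq:dual} gives
$\omega(2t)/2\le\min\{t/A_r,1/B_r\}+\epsilon t$. Hence
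$\kappa_*\le\underline\kappa(r)+\epsilon E(z-Z)_+$. As $\epsilon$ is arbitrary,
and $\underline\kappa$ is continuous at zero by dominated convergence, the two
infima agree.

Finally, strict convexity of $\cv$ makes $A_r$ strictly decreasing and $B_r$
strictly increasing. So $\underline\kappa(r)\ge E\min\{(z-Z)_+/q,1/B_1\}$ for
$r\le1$, and $\underline\kappa(r)\ge E\min\{(z-Z)_+/A_1,1\}$ for $r\ge1$. Since
$B_1<1$ and $A_1<q$, both bounds strictly exceed the constant
in~\eqref{eq:akconst}.
\end{proof}

\end{document}
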